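# Necessary and sufficient conditions for the exactness of mean-violation penalty functions in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

Conn and Gould (1987) penalize a semi-infinite constraint by its mean violation over the set where it is violated. We show that their local exactness theorem is false as stated, and replace it by two sharp results. Under their regularity assumptions, the function is exact if and only if the active points of each constraint lie on faces of the index set of equal dimension, and we find the threshold value of the parameter. We then weight the mean by a nondecreasing function $w$ of the violation, and consider all problems with continuously differentiable data and a measure that gives balls at least polynomial mass. Throughout this class, the weighted function is exact at the same solutions as the $\ell_\infty$ penalty function if and only if $w(s)\le s^a w(Cs)$ near zero for some $a>0$ and $C>1$. This second result needs no nondegeneracy assumption.

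*Key words:* Semi-infinite programming, exact penalty functions, weighted means, constraint aggregation.

## Introduction

A semi-infinite program has finitely many variables and a continuum of constraints, so a penalty function for it must condense a continuum of violations into one number. The simplest choice is the largest violation. This gives the $\ell_\infty$ function used by Tanaka, Fukushima and Ibaraki (1988), Price and Coope (1996) and, for nonsmooth data, Bigi and Tomassini (2026). Its exactness is equivalent to calmness of the problem (see Burke (1991)).

Integral penalties take every violation into account, but the plain integral of Pietrzykowski (1970) is in general not exact. Later authors have let a parameter tend to its limit (Auslender, Goberna and López (2009), Xu, Wu and Ye (2014)), added a variable (Lin et al. (2014)), used lower-order powers (Yang, Chen and Zhou (2016)) or, in optimal control, required the multipliers to be sufficiently integrable functions (Dolgopolik (2020)).

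Conn and Gould (1987) proposed dividing the integral by the volume of the violated set. Their main result, Theorem 3.3, asserts that the resulting function is exact at strong local minimizers that satisfy linear independence, strict complementarity and a nondegeneracy condition. Weighted quotients of integrals, with exponential or power weights, were later used by Kennedy and Hicken (2015) to approximate the maximum of a constraint as a parameter grows. We know of no earlier counterexample to the theorem of Conn and Gould, and of no characterization of the fixed weights that give exactness.

In Section 1 we give a linear counterexample in two variables. In Section 2 we find the necessary and sufficient condition for exactness in the nondegenerate case. We also show that the original assertion becomes true if Lebesgue measure is replaced by a Chebyshev measure. In Section 3 we discard linear independence, nondegeneracy, strict complementarity and second derivatives, and determine all the weights that make the mean as exact as the maximum. Section 4 applies the results to a standard test problem and lists some open questions.

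## 1. The problem and the penalty functions

Let $T_i\subset\mathbb R^{p_i}$, $p_i\ge1$, be compact. Let $f$ be continuously differentiable on $\mathbb R^n$, and $\phi_i$ on a neighbourhood of $\mathbb R^n\times T_i$. The problem is

$$\text{SIP:}\quad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \phi_i(x,t)\ge0,\ \ t\in T_i,\ \ 1\le i\le m.$$

Put

$$v_i(x,t)=\max(0,-\phi_i(x,t)),\qquad M_i(x)=\max_{t\in T_i}v_i(x,t),\qquad \Omega_i(x)=\{t\in T_i:\phi_i(x,t)<0\}.$$

Let $\sigma_i$ be a Borel probability measure on $T_i$; Lebesgue measure is always understood to be normalized. A *weight* is a nondecreasing function $w:(0,\infty)\to(0,\infty)$. Define

$$P_i(x)=\int_{\Omega_i(x)}v_i\,w(v_i)\,d\sigma_i\Big/\int_{\Omega_i(x)}w(v_i)\,d\sigma_i, \tag{1.1}$$

with $P_i(x)=0$ if $\Omega_i(x)$ is null, and

$$\rho_w(x,\mu)=\mu f(x)+\sum_{i=1}^mP_i(x),\qquad \rho_\infty(x,\mu)=\mu f(x)+\sum_{i=1}^mM_i(x).$$

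When $w\equiv1$ we write $\bar P_i$ and $\rho$. With Lebesgue measure, $\rho$ is the function of Conn and Gould. (They include the zeros of $\phi_i$ in $\Omega_i$. Near a nondegenerate solution these form a null set, by Lemma 2.1.) For every weight,

$$0\le\bar P_i\le P_i\le M_i. \tag{1.2}$$

The middle inequality is Chebyshev's. It follows on integrating $[v_i(x,t)-v_i(x,t')][w(v_i(x,t))-w(v_i(x,t'))]\ge0$ over $\Omega_i\times\Omega_i$.

Let $x^*$ be a local solution of SIP, not necessarily strict. A penalty function is *exact* at $x^*$ if $x^*$ is a local minimizer of it for some $\mu>0$. The same then holds for all smaller $\mu>0$, because the penalty is nonnegative and vanishes at $x^*$. The supremum of such $\mu$, or zero if there are none, is the *threshold*. We denote the thresholds of $\rho_w$ and $\rho_\infty$ by $\mu_w$ and $\mu_\infty$. By (1.2), $\mu_w\le\mu_\infty$.

**Definition.** A weight is *selective* if, for some $C>1$ and $a>0$,

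$$w(s)\le s^a\,w(Cs)\quad\text{for all sufficiently small } s>0. \tag{1.3}$$

It is *fully selective* if (1.3) holds for every $C>1$ and $a>0$.

The weights $s^r$ and $e^{rs}$, $r\ge0$, are not selective, while $e^{-1/s}$ is fully selective. A weight equal to $\exp(-|\log s|^r)$ near zero is selective precisely when $r\ge2$, and fully selective precisely when $r>2$.

Let $I_i=\{t\in T_i:\phi_i(x^*,t)=0\}$ be the set of active points. The following two assumptions define the nondegenerate case.

**Assumption 1.** The vectors $\nabla_x\phi_i(x^*,t)$, $t\in I_i$, $1\le i\le m$, form a linearly independent family.

**Assumption 2.** The functions $f$ and $\phi_i$ are $C^2$, and there is $\theta\in[\frac12,1]$ such that, for each $i$ and each $\bar t\in I_i$:

(i) near $\bar t$, the set $T_i$ is given by $q\ge0$ inequalities $c_j(t)\ge0$, where the $c_j$ are $C^2$, vanish at $\bar t$ and have independent gradients there;

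(ii) $\bar t$ satisfies the second-order sufficiency and strict complementarity conditions for minimizing $\phi_i(x^*,\cdot)$ over $T_i$;

(iii) near $\bar t$, $d\sigma_i=g(t)\prod_{j=1}^qc_j(t)^{\theta-1}\,dt$, with $g$ continuous and positive.

Lebesgue measure has $\theta=1$, and we then have the setting of Assumptions 1, 6 and 7 of Conn and Gould. The Chebyshev measure $dt/(\pi\sqrt{t(1-t)})$ on $[0,1]$, and its products on a cube, have $\theta=\frac12$.

Under Assumption 2 the active points are isolated. We list them as $I_i=\{t_k:k\in K_i\}$, with the $K_i$ finite and disjoint, and write $q_k$ for the value of $q$ at $t_k$. If Assumption 1 also holds, there are unique multipliers $\lambda_k\ge0$ with

$$\nabla f(x^*)=\sum_{i=1}^m\sum_{k\in K_i}\lambda_k\nabla_x\phi_i(x^*,t_k). \tag{1.4}$$

**Example 1.** With Lebesgue measure on $[0,2]$,

$$\text{minimize } x_1+x_2\quad\text{subject to}\quad \phi(x,t)=t(t-1)^2+x_1(1-t)+x_2t\ge0,\quad t\in[0,2].$$

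The constraints at $t=0$ and $t=1$ read $x_1\ge0$ and $x_2\ge0$, so $x^*=0$ is the unique solution. These are the only active points, Assumptions 1 and 2 hold, and both multipliers equal one. The hypotheses of Theorem 3.3 of Conn and Gould are satisfied. (Their Assumption 2 must be read as disregarding null components, as at any solution with isolated active points.)

Take $x=(-\varepsilon^3,-\varepsilon^4)$ with $\varepsilon>0$ small. Then

$$-\phi\le\varepsilon^3-\tfrac14t\ \text{ on }[0,\tfrac12],\qquad -\phi\le3\varepsilon^4-\tfrac14(t-1)^2\ \text{ on }[\tfrac12,2],$$

so the integral of the violation is $O(\varepsilon^6)$. But $\phi<0$ on $[1-\varepsilon^2,1]$, so the mean violation is $O(\varepsilon^4)$. Thus, for every fixed $\mu>0$ and all small $\varepsilon$,

$$\rho(x,\mu)=-\mu\varepsilon^3+O(\varepsilon^4)<\rho(x^*,\mu).$$

Hence $\rho$ is not exact. The published proof treats the gradient of the quotient as having a limit as $x\to x^*$, and with two active points it need not have one. In the example, a wide and shallow violation dilutes a narrow and deeper one. We now determine when this can happen.

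## 2. The nondegenerate case

To each active point we attach the exponent

$$\alpha_k=\theta q_k+\tfrac12(p_i-q_k),\qquad k\in K_i,$$

so that $p_i/2\le\alpha_k\le p_i$. Constraints with no active point hold near $x^*$ and are ignored in this section.

Part (i) of our first lemma is the classical local reduction (see, e.g., Hettich and Van Honstede (1979)). For $\theta=1$, part (ii) is essentially Lemma A2 of Conn and Gould.

**Lemma 2.1.** *Under Assumption 2 there are disjoint neighbourhoods $U_k$ of $t_k$ in $T_i$, $k\in K_i$, and constants $A_k>0$, with the following properties for $x$ near $x^*$.*

(i) *The function $h_k(x)=\max_{t\in U_k}(-\phi_i(x,t))$ is $C^2$, with $h_k(x^*)=0$ and $\nabla h_k(x^*)=-\nabla_x\phi_i(x^*,t_k)$. Moreover $\phi_i(x,\cdot)$ is positive outside the $U_k$, and its zero set is null.*

(ii) *As $x\to x^*$ and $s\to0^+$ jointly,*

$$V_k(x,s):=\sigma_i\{t\in U_k:-\phi_i(x,t)>h_k(x)-s\}=(A_k+o(1))\,s^{\alpha_k}.$$

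**Proof.** See Appendix 1. □

Write $y_k=\max(0,h_k(x))$, so that $M_i=\max_{k\in K_i}y_k$. As $x\to x^*$, the lemma gives

$$\begin{aligned}\Delta_k&:=\sigma_i(\Omega_i\cap U_k)=(A_k+o(1))\,y_k^{\alpha_k},\\ \Phi_k&:=\int_{U_k}v_i\,d\sigma_i=\int_0^{y_k}V_k(x,s)\,ds=(A_k+o(1))\frac{y_k^{\alpha_k+1}}{\alpha_k+1}.\end{aligned} \tag{2.1}$$

If Assumption 1 also holds, $h=(h_k)$ can be completed to a $C^2$ system of coordinates $(h,\xi)$ centred at $x^*$. In these coordinates the feasible set is $\{h\le0\}$, and (1.4) becomes

$$\partial f/\partial h_k=-\lambda_k,\qquad\nabla_\xi f=0\qquad\text{at }x^*. \tag{2.2}$$

We first bound the threshold from above.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $k,l\in K_i$ with $\lambda_k>0$. Suppose that (1.3) fails for a pair $C,a$ with $C>1$ and $0<a<\alpha_k-\alpha_l$. Then $\mu_w\le1/(C\lambda_k)$.*

**Proof.** Let $s$ tend to zero along a sequence on which $w(s)>s^aw(Cs)$. Fix $b>1$. Let $x(s)$ have coordinates $h_k=Cs$ and $h_l=bs$, all others being zero. Then violations occur only in $U_k$ and $U_l$.

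On $U_l$ we have $v_i\le bs$, and $v_i>s$ on a subset of measure $V_l(x(s),(b-1)s)$. On $U_k$ we have $v_i\le Cs$. Splitting the numerator of (1.1) between the two sets, we obtain

$$P_i(x(s))\le bs+\frac{Cs\,w(Cs)\,\Delta_k}{w(s)\,V_l(x(s),(b-1)s)}=bs+O(s^{1+\alpha_k-\alpha_l-a})=bs+o(s).$$

By (2.2), $f(x(s))-f(x^*)\le-\lambda_kCs+o(s)$. Therefore

$$\rho_w(x(s),\mu)-\rho_w(x^*,\mu)\le(b-\mu\lambda_kC)s+o(s).$$

It follows that $\mu_w\le b/(C\lambda_k)$, and we let $b\to1$. □

Let $K_i^0$ be the set of $k\in K_i$ at which $\alpha_k$ is least. We call $x^*$ *balanced* if, for every $i$,

$$\lambda_k=0\quad\text{for all }k\in K_i\setminus K_i^0 .$$

With $\alpha$ denoting the least exponent on $K_i$, define, for $y\ge0$,

$$Q_i(y)=\frac{\sum_{k\in K_i^0}A_ky_k^{\alpha+1}}{(\alpha+1)\sum_{k\in K_i^0}A_ky_k^{\alpha}},\qquad\kappa_i=\frac{1+\max_{k\in K_i}\alpha_k}{1+\alpha},$$

where $0/0=0$. Notice that $1\le\kappa_i\le(p_i+1)/(\frac12p_i+1)<2$. Finally, put

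$$\mu^*=\min_i\ \inf\Big\{Q_i(y)\Big/\sum_{k\in K_i^0}\lambda_ky_k\ :\ y\ge0,\ \sum_{k\in K_i^0}\lambda_ky_k>0\Big\}, \tag{2.3}$$

with $\inf\emptyset=\infty$. Since $Q_i(y)$ is at least a positive multiple of $\max_{k\in K_i^0}y_k$, we have $\mu^*>0$. For the lower bound on the threshold we need

**Lemma 2.3.** *Under Assumption 2, as $x\to x^*$:*

(i) *$\bar P_i(x)\ge(1-o(1))Q_i(y)$, and $\bar P_i(x)=(1+o(1))Q_i(y)$ if $y_k=0$ for all $k\in K_i\setminus K_i^0$;*

(ii) *$\bar P_i(x)\ge\beta M_i(x)^{\kappa_i}$ for some constant $\beta>0$.*

**Proof.** See Appendix 2. □

**Theorem 2.4.** *Let Assumptions 1 and 2 hold. Suppose also that either*

(a) *all the $\lambda_k$ are positive, or*

(b) *$f(x)\ge f(x^*)+\gamma\|x-x^*\|^2$ for some $\gamma>0$ and all feasible $x$ near $x^*$.*

*Let $w$ be a weight that is not selective, such as $w\equiv1$. Then $\rho_w$ is exact at $x^*$ if and only if $x^*$ is balanced. In that case the threshold of $\rho$ equals $\mu^*$, and $\mu_w\ge\mu^*$.*

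**Proof.** If $x^*$ is not balanced, some $K_i$ contains $k$ and $l$ with $\lambda_k>0$ and $\alpha_k>\alpha_l$. As $w$ is not selective, Theorem 2.2 applies with $a=\frac12(\alpha_k-\alpha_l)$ and every $C>1$. Hence $\mu_w=0$.

Now let $x^*$ be balanced. By (1.2), it suffices to show that the threshold of $\rho$ is $\mu^*$. Given $x$ near $x^*$, with coordinates $(h,\xi)$, let $\bar x$ be the feasible point with coordinates $(h-y,\xi)$. The mean value theorem and (2.2) give

$$f(x)-f(\bar x)=-\sum_k\lambda_ky_k+O(\|x-x^*\|\,\|y\|).$$

Since $f(\bar x)\ge f(x^*)$,

$$f(x)-f(x^*)\ge-\sum_k\lambda_ky_k-E(x),\qquad E(x)=o(\|y\|). \tag{2.4}$$

In case (b) we may take $E(x)=O(\|y\|^2)$. Indeed, with $r=\|\bar x-x^*\|$, we have $\|x-x^*\|\le r+O(\|y\|)$ and $\gamma r^2-O(r\|y\|)\ge-O(\|y\|^2)$.

In case (a), balance forces $K_i=K_i^0$, so that $\kappa_i=1$. In case (b) we use $\kappa_i<2$. In both cases Lemma 2.3(ii) yields

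$$E(x)=o\Big(\sum_i\bar P_i(x)\Big). \tag{2.5}$$

Let $0<\mu<\mu^*$, and choose $\varepsilon\in(0,\frac12)$ with $\mu\le(1-2\varepsilon)\mu^*$. For $x$ near $x^*$, Lemma 2.3(i), (2.3) and balance give

$$(1-\varepsilon)\bar P_i(x)\ge(1-2\varepsilon)Q_i(y)\ge\mu\sum_{k\in K_i}\lambda_ky_k .$$

Together with (2.4) and (2.5), this shows that, near $x^*$,

$$\rho(x,\mu)-\rho(x^*,\mu)\ge\varepsilon\sum_i\bar P_i(x)-\mu E(x)\ge0.$$

If instead $\mu>\mu^*$, choose $i$ and a vector $\hat y\ge0$, supported on $K_i^0$, with $Q_i(\hat y)<\mu\sum_k\lambda_k\hat y_k$. At the point with coordinates $(s\hat y,0)$, Lemma 2.3(i) and (2.2) give

$$\rho(x,\mu)-\rho(x^*,\mu)=s\Big(Q_i(\hat y)-\mu\sum_k\lambda_k\hat y_k\Big)+o(s),$$

which is negative for small $s>0$. □

For Lebesgue measure $\alpha_k=\frac12(p_i+q_k)$, and we obtain the correct form of the theorem of Conn and Gould.

**Corollary 2.5.** *Let Assumptions 1 and 2 hold with Lebesgue measure, and let all the multipliers be positive. Then $\rho$ is exact at $x^*$ if and only if $q_k$ is constant on each $K_i$. If no constraint has more than one active point, the threshold is*

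$$\min_i\ \min_{k\in K_i}\ \frac{2}{(p_i+q_k+2)\lambda_k}.$$

When $\theta=\frac12$, all the exponents on $K_i$ equal $p_i/2$. Lemma 2.3(ii) then gives $\beta M_i\le\bar P_i\le M_i$ near $x^*$, and we have

**Corollary 2.6.** *If Assumption 2 holds with $\theta=\frac12$, then $\rho$ is exact at $x^*$ if and only if $\rho_\infty$ is.*

Assumption 1 implies that $\rho_\infty$ is exact (Lemma 3.3 below), so the original assertion is true for Chebyshev measures. For every $\theta>\frac12$ it fails on the problem of Example 1.

**Remark.** Alternatives (a) and (b) cannot both be omitted from Theorem 2.4. Add a variable $x_3$ to Example 1 and take $f=x_1x_3^2+x_2$. The origin is then a balanced solution. Nevertheless $\rho=-\mu\varepsilon^{7/2}+O(\varepsilon^4)$ at $(-\varepsilon^3,-\varepsilon^4,\varepsilon^{1/4})$.

## 3. The general case

We now drop Assumptions 1 and 2. The data need only be $C^1$, and the active sets may be degenerate or infinite. Our one requirement concerns the measure.

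**Assumption 3.** There are $\beta_0,d>0$ such that $\sigma_i\{t'\in T_i:\|t'-t\|\le r\}\ge\beta_0r^d$ for all $i$, all $t\in T_i$ and $0<r\le1$.

Lebesgue measure on a convex body satisfies this. Moreover, every compact $T\subset\mathbb R^p$ carries such a measure. For each $j\ge0$, take a maximal $2^{-j}$-separated subset, which has $O(2^{jp})$ points, and place mass $2^{-j(p+1)}$ at each of them. Then sum over $j$ and normalize.

**Lemma 3.1.** *Let Assumption 3 hold, and let $X\subset\mathbb R^n$ be compact. If $w$ is selective, there is $\delta_X>0$ such that $\delta_XM_i\le P_i\le M_i$ on $X$. If $w$ is fully selective, then in addition $P_i/M_i\to1$ as $M_i\to0^+$, uniformly on $X$.*

**Proof.** We omit the index $i$. Let $L$ exceed both $\max_XM$ and a Lipschitz constant for $\phi(x,\cdot)$ on $T$ that is valid for all $x\in X$. Take $x\in X$ with $M=M(x)>0$, and let $0<\delta<b<1$. We have $v\ge bM$ within distance $(1-b)M/L$ of a maximizer of $v$. Hence

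$$\sigma\{v\ge bM\}\ge\beta_bM^d,\qquad\text{where }\beta_b=\beta_0((1-b)/L)^d. \tag{3.1}$$

Let $\nu$ be the probability measure on $\Omega(x)$ proportional to $w(v)\,d\sigma$, so that $P=\int v\,d\nu$. By (3.1) and the monotonicity of $w$,

$$P\ge\delta M\,(1-\nu\{v<\delta M\})\ge\delta M\left(1-\frac{w(\delta M)}{\beta_bM^d\,w(bM)}\right). \tag{3.2}$$

If $w$ is fully selective, apply (1.3) with $C=b/\delta$ and $a=d+1$. The last quotient in (3.2) is then $O(M)$. Since $\delta<1$ is arbitrary, $P/M\to1$.

Suppose only that (1.3) holds for one pair $C,a$, and choose an integer $j>d/a$. Applying (1.3) $j$ times gives, for small $s$,

$$w(s)\le C^{aj(j-1)/2}s^{ja}\,w(C^js).$$

Take $b=\frac12$, $\delta=\frac12C^{-j}$ and $s=\delta M$. The quotient in (3.2) is now $O(M^{ja-d})$. Thus there is $\varepsilon_0>0$ such that $P\ge\frac12\delta M$ whenever $M\le\varepsilon_0$. For $M>\varepsilon_0$, (3.1) gives

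$$P\ge\tfrac12M\,\nu\{v\ge\tfrac12M\}\ge\tfrac12M\,\beta_{1/2}\,\varepsilon_0^d\,w(\tfrac12\varepsilon_0)/w(L).$$

These two bounds supply $\delta_X$. □

We can now prove the main theorem. In its statement, "every problem" means every SIP, in any dimensions, with measures satisfying Assumption 3.

**Theorem 3.2.** *For a weight $w$, the following are equivalent.*

(i) *$w$ is selective.*

(ii) *For every problem and every compact $X$, there is $\delta_X>0$ such that $\delta_XM_i\le P_i\le M_i$ on $X$ for all $i$.*

(iii) *For every problem, $\rho_w$ and $\rho_\infty$ are exact at the same local solutions.*

(iv) *$\rho_w$ is exact at the solution of Example 1.*

*Furthermore, $\mu_w=\mu_\infty$ at every local solution of every problem if and only if $w$ is fully selective.*

**Proof.** Lemma 3.1 shows that (i) implies (ii). If $P_i\ge\delta M_i$ near $x^*$ for all $i$, then in that neighbourhood

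$$\rho_w(x,\delta\mu)-\rho_w(x^*,\delta\mu)\ge\delta\,[\rho_\infty(x,\mu)-\rho_\infty(x^*,\mu)].$$

Consequently

$$\delta\mu_\infty\le\mu_w\le\mu_\infty, \tag{3.3}$$

and (ii) implies (iii).

In Example 1 we have $M(x)\ge\max(-x_1,-x_2)$, so $\rho_\infty(x,\frac12)\ge0$ for all $x$. Hence $\rho_\infty$ is exact there, and (iii) implies (iv). The solution of that example has positive multipliers and exponents $1$ and $\frac12$, so it is not balanced. By Theorem 2.4, (iv) implies (i).

If $w$ is fully selective, Lemma 3.1 gives (3.3) for every $\delta<1$, because $M_i(x)\to0$ as $x\to x^*$. Thus $\mu_w=\mu_\infty$.

Conversely, suppose that (1.3) fails for some $C>1$ and $a>0$. Choose an integer $p>2a$, and let $T=[0,2]^p$ with Lebesgue measure. Put $\mathbf 1=(1,\dots,1)$ and $\ell(t)=\mathbf 1^{\mathrm T}t/p$. Consider the problem

$$\text{minimize } x_1\quad\text{subject to}\quad\ell(t)\|t-\mathbf 1\|^2+x_1(1-\ell(t))+x_2\ell(t)\ge0,\quad t\in T.$$

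The origin is feasible and $M(x)\ge-x_1$, so the origin is a solution with $\mu_\infty\ge1$. Assumptions 1 and 2 hold. The active points are the vertex $0$, with exponent $p$ and multiplier one, and the interior point $\mathbf 1$, with exponent $p/2$. Theorem 2.2 gives $\mu_w\le1/C<\mu_\infty$. □

In particular, $w(s)=e^{-1/s}$ attains the $\ell_\infty$ threshold, which by (1.2) no weight can exceed. Extended by zero, this weight is infinitely differentiable. Hence $P_i$ is continuously differentiable wherever the $i$th constraint is violated, and it is continuous everywhere by (1.2).

To apply the theorem we use a standard consequence of the Mangasarian–Fromovitz condition. We include the proof because the constant is needed later.

**Lemma 3.3.** *Suppose that a unit vector $e$ satisfies $\nabla_x\phi_i(x^*,t)^{\mathrm T}e\ge\gamma>0$ for all $i$ and all $t\in I_i$. Then $\mu_\infty\ge\gamma/(2\|\nabla f(x^*)\|+2)$.*

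**Proof.** By compactness, there are a ball $B$ about $x^*$ and neighbourhoods $W_i$ of $I_i$ in $T_i$ such that $\nabla_x\phi_i^{\mathrm T}e\ge\gamma/2$ on $B\times W_i$ and $\phi_i>0$ on $B\times(T_i\setminus W_i)$. Let $M=\max_iM_i(x)$. For $x$ near $x^*$, the point $x+(2M/\gamma)e$ is then feasible and near $x^*$. Therefore $f(x)\ge f(x^*)-(\|\nabla f(x^*)\|+1)\,2M/\gamma$. □

Assumption 1 provides such a vector $e$. Combining Theorems 2.4 and 3.2, we obtain

**Corollary 3.4.** *Let Assumption 3 hold.*

(i) *If $w$ is selective, then $\rho_w$ is exact at every local solution that satisfies the hypothesis of Lemma 3.3.*

(ii) *Suppose that Assumptions 1 and 2, and either (a) or (b) of Theorem 2.4, also hold. Then, for any weight $w$, the function $\rho_w$ is exact at $x^*$ if and only if $w$ is selective or $x^*$ is balanced.*

Exactness does not exclude infeasible local minimizers of the penalty function, a difficulty that Conn and Gould raise after their Theorem 2.4. We can exclude them by using a selective function in a quasi-arithmetic mean (see Hardy, Littlewood and Pólya (1952)) in place of a quotient. Let $\Psi(s)=\exp(s-1/s)$ for $s>0$ and $\Psi(s)=0$ for $s\le0$. This function is smooth, and maps $[0,\infty)$ increasingly onto itself. Define

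$$R_i(x)=\Psi^{-1}\Big(\int_{T_i}\Psi(-\phi_i(x,t))\,d\sigma_i\Big),\qquad\hat\rho(x,\mu)=\mu f(x)+\sum_{i=1}^mR_i(x).$$

The integral entropy function used by Xu, Wu and Ye (2014) has the same form, with $\Psi(s)=e^{rs}$ and $r\to\infty$. Here $\Psi$ is fixed. The descent argument below follows the usual pattern for finitely many constraints (see Di Pillo and Grippo (1989)).

**Theorem 3.5.** *Let Assumption 3 hold. Then the threshold of $\hat\rho$ at every local solution is $\mu_\infty$.*

*Suppose further that $X$ is compact, and that for each $x\in X$ there is a vector $e$ with $\nabla_x\phi_i(x,t)^{\mathrm T}e>0$ whenever $\phi_i(x,t)\le0$. Then, for all sufficiently small $\mu>0$, a point of $X$ is a local minimizer of $\hat\rho(\cdot,\mu)$ over $\mathbb R^n$ if and only if it is a local solution of SIP.*

**Proof.** Clearly $R_i\le M_i$. On any compact set, (3.1) gives

$$\Psi(R_i)\ge\beta_bM_i^d\,\Psi(bM_i).$$

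For any $0<\delta<b<1$, the right-hand side exceeds $\Psi(\delta M_i)$ when $M_i>0$ is small. Hence $R_i/M_i\to1$ as $M_i\to0^+$, and the first assertion follows as in (3.3). The same inequality bounds $R_i$ away from zero when $M_i$ is bounded away from zero. Thus $R_i\ge\delta_XM_i$ on $X$ for some $\delta_X>0$.

The set of pairs $(x,t)$ with $\phi_i(x,t)\le0$ is closed and $T_i$ is compact. A vector $e$ that serves at one point therefore serves, with a uniform margin, in a neighbourhood of that point. Covering $X$ by finitely many such neighbourhoods, we find $\gamma>0$ such that every $x\in X$ has a unit vector $e$ with $\nabla_x\phi_i(x,t)^{\mathrm T}e\ge\gamma$ whenever $\phi_i(x,t)\le0$. Put $F=1+\max_X\|\nabla f\|$, and let

$$0<\mu<\gamma\min(\tfrac12,\delta_X^2)/F.$$

By Lemma 3.3 and the first assertion, every local solution in $X$ is a local minimizer of $\hat\rho$. A feasible local minimizer of $\hat\rho$ is a local solution, since the penalty vanishes on the feasible set.

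It remains to consider an infeasible $x\in X$, with its vector $e$. If $M_i(x)=0$, then $R_i(x+se)=0$ for small $s>0$, by the compactness argument in Lemma 3.3. If $M_i(x)>0$, then $R_i$ is differentiable at $x$. Using $\Psi'(s)=(1+s^{-2})\Psi(s)$, we find

$$\nabla R_i(x)^{\mathrm T}e\le-\gamma\,\frac{\int\Psi'(v_i)\,d\sigma_i}{\Psi'(R_i)}\le-\gamma\,\frac{1+M_i^{-2}}{1+R_i^{-2}}\le-\gamma\frac{R_i^2}{M_i^2}\le-\gamma\delta_X^2 .$$

At least one index is of this second kind. The derivative of $\hat\rho$ along $e$ is therefore at most $\mu F-\gamma\delta_X^2<0$, and $x$ is not a local minimizer. □

If the $\phi_i$ are concave in $x$ and some $\hat x$ satisfies all the constraints strictly, then $e=\hat x-x$ meets the hypothesis on every compact $X$. If $f$ is also convex, then for small $\mu$ every local minimizer of $\hat\rho$ that lies in $X$ is a global solution of SIP.

## 4. Conclusions and future research

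At a nondegenerate solution with positive multipliers, the exactness of the function of Conn and Gould is decided by the position of the active points in the index set. A Chebyshev measure removes this dependence. A selective weight removes the need for nondegeneracy as well, and no other nondecreasing weight does so. The obstruction occurs in ordinary problems, as the following shows.

**Example 2** (Example 4 of Conn and Gould with $n=3$, taken by them from Coope and Watson (1985)).

$$\text{Minimize } x_1+\tfrac12x_2+\tfrac13x_3\quad\text{subject to}\quad\pi_x(t):=x_1+x_2t+x_3t^2\ge\tan t,\quad t\in[0,1].$$

The objective equals $\frac34\pi_x(\frac13)+\frac14\pi_x(1)$. Let $\pi_{x^*}$ interpolate $\tan t$ doubly at $\frac13$ and simply at $1$. Then

$$\pi_{x^*}(t)-\tan t=D(t)(t-\tfrac13)^2(1-t),$$

where $D$, a third divided difference of $\tan$, is positive. Hence $x^*$ is optimal and satisfies Assumptions 1 and 2. It has multiplier $\frac34$ at an interior point and $\frac14$ at an endpoint. By Corollary 2.5, the original function is not exact at $x^*$. It becomes exact with either the Chebyshev measure or the weight $e^{-1/s}$.

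In this example $\kappa_1=\frac43$. By Lemma 2.3(ii) and (2.4), whose derivation does not use balance, any $x$ near $x^*$ with $\rho(x,\mu)\le\rho(x^*,\mu)$ has violation $O(\mu^3)$. The loss of exactness could therefore easily pass unnoticed in computation.

We have not characterized the exactness of the unweighted Lebesgue mean when Assumption 1 or 2 fails. Nor have we studied algorithms. Selective weights concentrate near the largest violations as feasibility is approached, so an implementation will need adaptive quadrature, and its cost remains to be assessed.

## Appendix 1. Proof of Lemma 2.1

Fix $k\in K_i$, and drop the indices on $p$, $q$, $\alpha$ and $h$. Complete $u_j=c_j(t)$, $1\le j\le q$, to $C^2$ coordinates $(u,z)\in\mathbb R^q\times\mathbb R^{p-q}$ centred at $t_k$, with inverse $t=\tau(u,z)$. Locally $T_i$ is the set $\{u\ge0\}$. Put $G(x,u,z)=\phi_i(x,\tau(u,z))$. Assumption 2(ii) says that, at $(x^*,0,0)$,

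$$\eta_j:=\partial G/\partial u_j>0,\qquad\nabla_zG=0,\qquad H:=\nabla_{zz}G\ \text{ is positive definite}.$$

If $q=0$ or $q=p$, the corresponding variables are simply absent.

The implicit function theorem gives a $C^1$ function $z(x)$ with $z(x^*)=0$ and $\nabla_zG(x,0,z(x))=0$. Let $h(x)=-G(x,0,z(x))$. Then $\nabla h(x)=-\nabla_xG(x,0,z(x))$, so $h$ is $C^2$ and has the stated value and gradient at $x^*$.

Put $N(u,\zeta)=\eta^{\mathrm T}u+\frac12\zeta^{\mathrm T}H\zeta$. Apply the mean value theorem to $G(x,u,z)-G(x,0,z)$, and Taylor's theorem to $G(x,0,z)-G(x,0,z(x))$. Since both terms of $N$ are nonnegative for $u\ge0$, we obtain

$$G(x,u,z)+h(x)=(1+\epsilon(x,u,z))\,N(u,z-z(x)),\qquad u\ge0, \tag{A1.1}$$

where $\epsilon\to0$ as $(x,u,z)\to(x^*,0,0)$.

Let $U_k=\tau\{u\ge0,\ \|u\|<r,\ \|z\|<r\}$. Choose $r$ so small that these sets are disjoint and that, for $x$ near $x^*$, we have $|\epsilon|\le\frac12$, $\partial G/\partial u_j>0$ and $\nabla_{zz}G$ positive definite on $U_k$. By (A1.1), $h(x)$ is the maximum of $-\phi_i(x,\cdot)$ on $U_k$. The zero set of $G$ is null, because $G$ is strictly increasing in $u_1$ if $q\ge1$ and strictly convex in $z$ if $q=0$. Positivity outside the $U_k$ follows from compactness. This proves (i).

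Let $d\omega=\prod_ju_j^{\theta-1}\,du\,d\zeta$ on $\{u\ge0\}$. The scaling $(u,\zeta)\mapsto(su,\sqrt s\,\zeta)$ shows that $\omega\{N<s\}=Bs^\alpha$ for a constant $B$. Since $\int e^{-N}d\omega=B\,\Gamma(\alpha+1)$,

$$B=\frac{\Gamma(\theta)^q(2\pi)^{(p-q)/2}}{\Gamma(\alpha+1)\sqrt{\det H}\,\prod_j\eta_j^\theta}.$$

Write $\zeta=z-z(x)$. By (A1.1), the set measured by $V_k(x,s)$ lies in $\{N<2s\}$, which shrinks to $t_k$ as $(x,s)\to(x^*,0)$. On this set $\epsilon\to0$ uniformly, and the density of $\sigma_i$ with respect to $\omega$ tends uniformly to $g(t_k)|\det\nabla\tau(0)|$. The set measured by $V_k$ thus lies between $\{N<(1-o(1))s\}$ and $\{N<(1+o(1))s\}$. This proves (ii), with $A_k=g(t_k)\,|\det\nabla\tau(0)|\,B$. □

## Appendix 2. Proof of Lemma 2.3

We may suppose that $M_i(x)>0$, so that $\bar P_i=\sum_{K_i}\Phi_k/\sum_{K_i}\Delta_k$. Let $\alpha$ be the least exponent on $K_i$.

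(i) The equality is immediate from (2.1). For the inequality, let $\bar y=\max_{k\in K_i^0}y_k$ and $Q=Q_i(y)\le\bar y$. There is nothing to prove if $\bar y=0$. Otherwise, fix $\varepsilon\in(0,1)$. By (2.1), for $x$ near $x^*$,

$$\sum_{k\in K_i^0}\big(\Phi_k-(1-\varepsilon)Q\Delta_k\big)=(\varepsilon+o(1))\,Q\sum_{k\in K_i^0}A_ky_k^\alpha\ge\tfrac12\varepsilon\,(\min_kA_k)\,Q\,\bar y^\alpha. \tag{A2.1}$$

Now let $k\in K_i\setminus K_i^0$. If $y_k\ge2(\alpha_k+1)\bar y$, then $\Phi_k\ge\bar y\Delta_k\ge Q\Delta_k$ near $x^*$. If not, then $\Delta_k=O(\bar y^{\alpha_k})=o(\bar y^\alpha)$. In either case

$$\Phi_k-(1-\varepsilon)Q\Delta_k\ge-Q\,o(\bar y^\alpha).$$

Adding these inequalities to (A2.1) gives $\bar P_i\ge(1-\varepsilon)Q$ for $x$ near $x^*$.

(ii) Let $S=\sum_{k\in K_i}y_k^{\alpha_k+1}$, which is at most one near $x^*$. For each $k\in K_i$,

$$y_k^{\alpha_k}\le S^{\alpha_k/(\alpha_k+1)}\le S^{\alpha/(\alpha+1)}.$$

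By (2.1), $\bar P_i\ge\beta S^{1/(\alpha+1)}$ for some $\beta>0$. Since $M_i\le1$, we have $S\ge M_i^{1+\max_{k\in K_i}\alpha_k}$, and hence $\bar P_i\ge\beta M_i^{\kappa_i}$. □
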